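# Single-Index Quantile Regression without Mixing: Root-n Estimation under a Conditional Density Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Xia (2012) estimated the index of a single-index quantile regression at the root-n rate from an independent sample. We attain this rate without independence, mixing or stationarity, and the covariates may react to past responses in an unknown way. The quantile restriction is imposed conditionally on the past, for covariates in a bounded set. We assume that the covariates have a bounded density given the data of a fixed number of periods earlier, that the error density is Lipschitz and bounded away from zero and infinity near the quantile, and that the link has a Hölder derivative which is not negligible along the sample. Under these assumptions a new iterative estimator is root-n consistent, and a randomized version of it is asymptotically normal after studentization. If the process is also stationary and ergodic, the estimator itself is asymptotically normal. It then attains the semiparametric efficiency bound, provided bounds on the error density at the quantile are known.

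## 1. INTRODUCTION

Regression quantiles (Koenker and Bassett, 1978) describe how covariates act on each part of the distribution of a response. A single-index structure reduces this description to one direction and one univariate function. Such models are natural for data collected over time, where the covariates may be lagged responses, or decisions taken after earlier responses were seen.

Let $(\mathcal F_t)$ be a filtration. The covariate $X_t\in\mathbb R^d$, $d\ge2$, is $\mathcal F_{t-1}$-measurable, and the response $Y_t$ is $\mathcal F_t$-measurable. For a fixed $\tau\in(0,1)$ and a known bounded Borel set $\mathcal D$, we consider the model

$$Y_t=m(\theta_0^\top X_t)+\varepsilon_t,\qquad P(\varepsilon_t\le0\mid\mathcal F_{t-1})=\tau\quad\text{on }\{X_t\in\mathcal D\}.\tag{1}$$

The link $m$ is unknown, and $\theta_0$ is a unit vector with positive first coordinate. The observations are $(X_t,Y_t)$, $1\le t\le n$. If the covariates are bounded, $\mathcal D$ can be their whole support.

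For independent and identically distributed (i.i.d.) data, Chaudhuri, Doksum, and Samarov (1997) estimated $\theta_0$ by average derivatives, and Wu, Yu, and Yu (2010) by alternating local linear fits. Kong and Xia (2012, Thms. 4.1 and 4.2) showed that a penalized alternating algorithm contracts at a linear rate and gives a root-n consistent, asymptotically normal estimator. They require three derivatives of the link, a differentiable design density, and $\mathrm E\,m'(\theta_0^\top X)\ne0$ for the starting value. They suggest that their results extend to time series whose dependence decays quickly. Ma and He (2016) and Christou and Akritas (2016) developed other root-n procedures, again for independent data.

Results for dependent data usually rest on mixing rates; see Xia and Li (1999) for mean regression and Chen and Shen (1998) for general sieve estimators. Dong, Gao, and Tjøstheim (2016) treat mean regression on integrated covariates. For adaptively collected data, Lin, Khamaru, and Wainwright (2023) obtain normal limits in partially linear models when the selection probabilities are known or can be estimated. Arya, Bhattacharjee, and Sriperumbudur (2026) study mean single-index models within a contextual bandit. Unknown feedback is a real obstacle: even in a linear model it can inflate the error in one coefficient by a factor that grows with the number of nuisance parameters (see Lin, Ying, Ghosh, Khamaru, and Zhang, 2023). We know of no root-n result for (1) under unknown feedback, or under ergodicity without a mixing rate.

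We replace weak dependence by the requirement that $X_t$ have a bounded density on $\mathcal D$ given $\mathcal F_{t-1-q}$, for some fixed $q$. This density may depend on the entire past and need not be smooth or positive. The requirement is a lagged form of the smoothed-adversary condition of online learning (Rakhlin, Sridharan, and Tewari, 2011; Haghtalab, Roughgarden, and Shetty, 2021). We also assume a regular error density near zero, a Hölder continuous $m'$, and sample averages of $m'^2$ that stay away from zero. Under these conditions we strengthen the two theorems of Kong and Xia as follows.

1. The contraction factor of our algorithm tends to zero. A bounded number of iterations takes an explicit starting value to within $O(\sqrt{\log n/n})$ of $\theta_0$ (Theorem 4.1).
2. The estimator is root-n consistent with no mixing or stationarity. A randomized version has an asymptotically normal pivot, even if the sample information does not converge (Theorem 4.2).
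3. For stationary ergodic processes the estimator is asymptotically normal. It is efficient in model (1) when bounds on the error density at zero are known (Theorems 4.3 and 4.4).

The main difficulty is that the score must be orthogonal to errors in the link, in an inner product weighted by the conditional error densities. These densities are unobserved and can change arbitrarily with $t$. We use a recursion that enforces an empirical version of this orthogonality through a telescoping sum, while keeping the instruments predictable. Its closest antecedents are recursive mean adjustment (So and Shin, 1999) and the predictable decorrelating weights of Deshpande, Mackey, Syrgkanis, and Taddy (2018), both for linear models.

Our assumptions are not nested with mixing assumptions, which can accommodate serially correlated signs of the errors. The dimension and quantile level are fixed, and the tuning constants are chosen for the proofs rather than for small samples.

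Section 2 defines the estimator, Section 3 gives examples, and Section 4 states the conditions and results. The Appendix contains the proofs.

## 2. THE ESTIMATION ALGORITHM AND ITS INGREDIENTS

Write $\psi(e)=\tau-1\{e\le0\}$, $\rho(e)=e\psi(e)$, $\sigma^2=\tau(1-\tau)$ and $\langle x\rangle=x/|x|$. Put

$$\ell=\log n,\qquad n_0=\lfloor n/\ell\rfloor,\qquad H=n^{-1/(d+4)},\qquad b=n^{-2/9},\qquad \eta=2b/\ell .$$

Call $t$ a *visit* if $X_t\in\mathcal D$, and let $\chi_t$ be the indicator of this event. Fix $\Lambda\ge1$ and $\mathcal F_{t-1}$-measurable weights $\omega_t\in[1/\Lambda,\Lambda]$.

Let the unit vector $\vartheta$ be the current estimate. Let $B=B_\vartheta$ be a $d\times(d-1)$ matrix whose columns are an orthonormal basis of $\vartheta^\perp$. One *pass* of the algorithm has three steps.

**Slopes.** Partition $\mathbb R^d$ into cubes of side $H$. A cube is *full* once it has had $M=\lceil nH^d/\ell\rceil$ visits. Fit an affine function $\hat Q$, with gradient $\hat\beta$, by minimizing $\sum\rho\{Y_t-\hat Q(X_t)\}$ over its first $M$ visits. For a later visit $t$ to the cube, write $\hat\beta_t=\hat\beta$ and $\hat Q_t=\hat Q(X_t)$. This step does not involve $\vartheta$.

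**Levels.** Partition the values of $\vartheta^\top x$ into intervals of length $n^{-1/3}$, called *strips*. A strip is full once it has had $M'=\lceil n^{2/3}/\ell\rceil$ visits. Its *level* is the empirical $\tau$-quantile of the responses at those first $M'$ visits. For a later visit $t$ to the strip, denote the level by $\hat a_t$.

**Centres.** Cut each strip into $\lceil n^{2/9}\rceil$ equal *bins*. Each bin carries a *centre* in $\mathbb R^{d-1}$, initially zero. A visit $t>n_0$ is *active* if its cube and strip were both full by time $t-1$. Process the active visits in time order. With $c_t$ the current centre of the bin containing $\vartheta^\top X_t$, set

$$R_t=Y_t-\hat a_t,\quad D_t=(\vartheta^\top\hat\beta_t)B^\top X_t,\quad W_t=\omega_t(D_t-c_t),\quad \kappa_t=\frac{1\{|R_t|\le b\}}{2b},\tag{2}$$

and replace that centre by

$$c_t^+=c_t+\eta\kappa_tW_t .\tag{3}$$

At other times the quantities in (2) are zero. For $T\le n$ define

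$$S_T=\frac1n\sum_{t\le T}W_t\psi(R_t),\qquad J_T=\frac1n\sum_{t\le T}\kappa_tW_tD_t^\top,\qquad V_T=\frac1n\sum_{t\le T}W_tW_t^\top .$$

The pass stopped at $T$ returns

$$\vartheta'=\langle\vartheta+BJ_T^{-1}S_T\rangle .\tag{4}$$

Unless stated otherwise, $T=n$. Ties are broken measurably, and an undefined estimate is replaced by a fixed unit vector.

The purpose of (3) is the identity

$$\sum_{t\le T,\ t\text{ in bin }j}\kappa_tW_t=\eta^{-1}\times(\text{centre of bin }j\text{ after time }T).\tag{5}$$

The conditional mean of $\kappa_t$ is close to the error density at zero. Hence (5) makes the density-weighted instruments nearly cancel in every bin, however the covariates were generated.

### 2.1. Initial Estimator and Iteration

Among the cubes that are full by time $n$, choose one with the largest $|\hat\beta|$. The initial estimator is $\vartheta_0=\pm\langle\hat\beta\rangle$, with the sign that makes its first coordinate nonnegative.

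Before each pass, replace the current estimate $\vartheta$ by $\langle z\rangle$, where $z\in\mathbb Z^d$ is nearest to $n\vartheta$. This rounding moves it by at most $\sqrt d/n$. The rounded values lie in a deterministic set $\mathcal G_n$ with $O(n^d)$ elements.

The estimator is computed in two stages. First apply the procedure to the first $n_0$ observations, with $n_0$ in place of $n$ everywhere and with unit weights. Make $\lceil\log n_0\rceil$ passes from the initial estimator, round the result to $\mathcal G_n$, and call it $\tilde\theta$. Then make one pass from $\tilde\theta$ at sample size $n$. Its output is $\hat\theta$.

### 2.2. Choice of Weights

For efficiency we learn the error density at zero by aggregating predictors, following Györfi and Lugosi (2002). Consider finite rational linear combinations of indicators of rational boxes in finitely many of the variables $X_t,Y_{t-1},X_{t-1},\dots$. Clip these functions to $[1/\Lambda,\Lambda]$ and enumerate them as $\phi_{1,t},\phi_{2,t},\dots$. Variables dated before time 1 are replaced by zero.

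If $t$ is a visit whose cube was full by time $t-1$, let

$$\kappa_t'=\tfrac{\ell}{2}\,1\{|Y_t-\hat Q_t|\le1/\ell\},\qquad \mathcal L_t(w)=(w-\kappa_t')^2 .$$

Otherwise let $\mathcal L_t=0$. The *learned weights* are

$$\omega_t=\frac{\sum_{k\le\ell}p_{k,t}\,\phi_{k,t}}{\sum_{k\le\ell}p_{k,t}},\qquad p_{k,t}=\exp\Big\{-n^{-1/2}\sum_{s<t}\mathcal L_s(\phi_{k,s})\Big\}.\tag{6}$$

The choice $\Lambda=1$ gives unit weights.

## 3. EXAMPLES

**Example 3.1 (Independent data).** Let $\mathcal F_{t-1}$ be generated by $X_t$ and the earlier observations. A bounded design density gives the conditional density bound with $q=1$.

**Example 3.2 (Autoregression).** Let $X_t=(Y_{t-1},\dots,Y_{t-d})^\top$. If the density of $Y_t$ given its past is at most $L_0$, then the density of $X_t$ given $\mathcal F_{t-1-d}$ is at most $L_0^d$. This requires no contraction or drift condition. A change of variables gives the bound for the squared lags of an ARCH model, when $\mathcal D$ is a compact subset of $(0,\infty)^d$.

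**Example 3.3 (Noisy feedback).** Let $X_t=\xi_t+Z_t$. Here $\xi_t$ is any function of the earlier observations and of an arbitrary external process, and $Z_t$ is fresh independent noise with a fixed bounded density. The bound holds with $q=1$. Thus the covariates may have long memory, structural breaks, or an unknown decision rule behind them.

As a special case, let $\xi_t$ be a nonconstant continuous function of an irrational rotation with a uniform starting point. Let the $(Z_t,\varepsilon_t)$ be i.i.d. and independent of the rotation, with $Z_t$ bounded. The process is stationary and ergodic. It is not strongly mixing, because the autocovariances of $X_t$ do not tend to zero.

**Example 3.4 (Why the centres should be predictable).** Take $\tau=1/2$, $X_t=(U_t,Z_t)^\top$ and $Y_t=U_t+\varepsilon_t$. The $U_t$ are uniform on $[0,1]$, the $\varepsilon_t$ are standard normal, and all are independent. Divide $[0,1]$ into $k\le n/2$ equal cells. Let $Z_t$ be the sign of the sum of $\psi(\varepsilon_s)$ over earlier observations in the cell of $U_t$, plus independent uniform noise on $[-1,1]$. The conditional density of $X_t$ is at most $1/2$ for every $k$.

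Profiling out one intercept per cell leads to the linearized score $n^{-1}\sum_t(Z_t-\bar Z_t)\psi(\varepsilon_t)$, where $\bar Z_t$ is the full-sample mean in the cell of $U_t$. Given the $U_t$, a cell with $N\ge2$ points contributes to its expectation

$$-\frac1{nN}\sum_{i=1}^{N-1}\mathrm E\,|\psi(\varepsilon_1)+\dots+\psi(\varepsilon_i)|\asymp-\frac{\sqrt N}{n}.$$

The total bias is therefore of order $\sqrt{k/n}$, which is not $O(n^{-1/2})$ when $k\to\infty$. This calculation concerns the linearized score only; we make no claim about the estimator of Kong and Xia under feedback.

## 4. ASYMPTOTIC PROPERTIES OF THE ESTIMATORS

Write $U_t=\theta_0^\top X_t$ and

$$\lambda_n(T)=\frac1n\sum_{t\le T}\chi_t\,m'(U_t)^2 .$$

We assume (1), and that the following conditions hold for some $L\ge1$, $\alpha\in(0,1]$ and integer $q\ge1$.

**Condition 1.** The set $\mathcal D$ lies in $\{|x|\le L\}$. For every $t\ge1$, the conditional law of $X_t$ given $\mathcal F_{t-1-q}$, restricted to $\mathcal D$, has a density bounded by $L$.

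**Condition 2.** On $\{X_t\in\mathcal D\}$, the conditional distribution function $F_t$ of $\varepsilon_t$ given $\mathcal F_{t-1}$ has a derivative $f_t$ on $[-1/L,1/L]$. On that interval $f_t$ is $L$-Lipschitz and $1/L\le f_t\le L$.

**Condition 3.** For all $u,v$, we have $|m'(u)|\le L$ and $|m'(u)-m'(v)|\le L|u-v|^\alpha$.

**Condition 4.** Almost surely, $\liminf_n\lambda_n(n)>0$.

Put $g_t=f_t(0)$ at visits and $g_t=1$ otherwise. Condition 3 need only be checked on an interval containing $\theta_0^\top\mathcal D$, because $m$ can be extended linearly. For stationary ergodic data, Condition 4 says that $\mathrm E\{\chi_tm'(U_t)^2\}>0$. In the i.i.d. case, then, we need no smoothness of the design density, no smoothness of the error density in $x$, and no condition on $\mathrm E\,m'(U_t)$. The algorithm does not use $L$, $\alpha$ or $q$.

We say that a statement holds *with overwhelming probability* (w.o.p.) if, for each $K>0$, it fails with probability at most $n^{-K}$ for all large $n$. The constants $C$ and $c$, and the threshold for $n$, may depend on $K,d,q,\alpha,\tau,L,\Lambda$, the first coordinate of $\theta_0$, and the number $\lambda$ below. They do not otherwise depend on the process. Let $e_n=H^\alpha\ell^6$.

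**LEMMA 4.1 (Initial estimator).** *Assume Conditions 1–3 and fix $\lambda>0$. W.o.p., the fit in every cube that is full by time $n$ satisfies*

$$|\hat\beta-m'(\theta_0^\top x)\theta_0|+|\hat Q(x)-m(\theta_0^\top x)|\le Ce_n\tag{7}$$

*at all points $x\in\mathcal D$ of that cube. On the same event, $\lambda_n(n)\ge\lambda$ implies $|\vartheta_0-\theta_0|\le Ce_n$.*

Let $\Theta_n=\{\vartheta\in\mathcal G_n:|\vartheta-\theta_0|\le1/\ell\}$ and $\mathcal M_T=n^{-1}\sum_{t\le T}W_t\psi(\varepsilon_t)$.

**THEOREM 4.1 (Convergence of the algorithm).** *Assume Conditions 1–3 and fix $\lambda>0$. The following hold w.o.p.*

*(a) For all $\vartheta\in\Theta_n$ and all $T\le n$ with $\lambda_n(T)\ge\lambda$, we have $\|J_T\|+\|J_T^{-1}\|\le C$ and $|\mathcal M_T|\le C\sqrt{\ell/n}$. Moreover, with $r=|\vartheta-\theta_0|$,*

$$\big|\vartheta'-\theta_0-BJ_T^{-1}\mathcal M_T\big|\le C\big(r^{1+\alpha}+e_nr+\ell^3n^{-5/9}\big).\tag{8}$$

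*(b) If $\lambda_n(n)\ge\lambda$, the $k$th iterate from $\vartheta_0$ is within $C\sqrt{\ell/n}$ of $\theta_0$ for every $k\ge(d+4)/\alpha^2$.*

The corresponding expansion of Kong and Xia contains a term $\Sigma_1(\vartheta-\theta_0)$ with a fixed matrix $\Sigma_1$. There is no such term in (8).

From now on $B$, $S_T$, $J_T$, $V_T$ and $\mathcal M_T$ refer to the final pass, made from $\tilde\theta$. Under Conditions 1–4 the matrix $V_n$ need not converge. To obtain a normal limit regardless, we stop at a fixed amount of information, as in Lai and Siegmund (1983). We then make up the deficit with Gaussian noise, a standard device in martingale limit theory.

Fix $v_0>0$ and let $T^*$ be the largest $T\le n$ with $V_T\preceq v_0I$. Let $\zeta\sim N(0,I_{d-1})$ be independent of everything else, and define

$$\check\theta=\Big\langle\tilde\theta+BJ_{T^*}^{-1}\big\{S_{T^*}+\sigma n^{-1/2}(v_0I-V_{T^*})^{1/2}\zeta\big\}\Big\rangle .$$

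**THEOREM 4.2 (Root-n consistency and a normal pivot).** *Assume Conditions 1–4.*

*(a) For every $a<\min\{\alpha/(d+4),1/18\}$, almost surely*

$$\hat\theta-\theta_0=BJ_n^{-1}\mathcal M_n+O(n^{-1/2-a}).\tag{9}$$

*Furthermore, $|\hat\theta-\theta_0|=O_p(n^{-1/2})$, and $|\hat\theta-\theta_0|=O(\sqrt{\log n/n})$ almost surely.*

*(b) We have $\|J_{T^*}\|+\|J_{T^*}^{-1}\|=O_p(1)$ and*

$$\sqrt n\,J_{T^*}B^\top(\check\theta-\theta_0)\xrightarrow{D}N(0,\sigma^2v_0I_{d-1}).$$

Inverting (b) over the hemisphere $\{\theta:\theta^\top\tilde\theta>0\}$ gives a chi-squared confidence region. Its asymptotic coverage is exact and its diameter is $O_p(n^{-1/2})$.

Under the next condition, stopping and randomization are unnecessary.

**Condition 5.** The process $(X_t,Y_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, and $\mathcal F_t=\sigma(X_{s+1},Y_s:s\le t)$.

Conditions 1 and 2 pass to this filtration from any larger one by averaging. Let $\omega_t^*$ be $g_t$ clipped to $[1/\Lambda,\Lambda]$. With the convention $0/0=0$, define

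$$\mu(u)=\frac{\mathrm E(\chi_t\omega_t^*g_tX_t\mid U_t=u)}{\mathrm E(\chi_t\omega_t^*g_t\mid U_t=u)},\qquad \tilde X_t=X_t-\mu(U_t),\qquad W_t^*=\chi_t\omega_t^*m'(U_t)\tilde X_t,$$

$$\Omega=\mathrm E\{\chi_t\omega_t^*g_tm'(U_t)^2\tilde X_t\tilde X_t^\top\},\qquad \Sigma=\mathrm E(W_t^*W_t^{*\top}).$$

When $\omega_t^*=g_t$, these two matrices coincide, and we denote their common value by $\mathcal I$. A superscript $+$ on a matrix denotes the Moore–Penrose inverse.

**THEOREM 4.3 (Normality under ergodicity).** *Assume Conditions 1–5 and use the weights (6) in the final pass. Then the null space of $\Omega$ is spanned by $\theta_0$, and*

$$\sqrt n(\hat\theta-\theta_0)=\Omega^+\frac1{\sqrt n}\sum_{t=1}^nW_t^*\psi(\varepsilon_t)+o_p(1)\xrightarrow{D}N(0,\sigma^2\Omega^+\Sigma\Omega^+).$$

*The covariance is estimated consistently by $\sigma^2BJ_n^{-1}V_n(J_n^{-1})^\top B^\top$. If $1/\Lambda\le g_t\le\Lambda$ almost surely, in particular if $\Lambda\ge L$, it equals $\sigma^2\mathcal I^+$.*

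Our last result shows that $\sigma^2\mathcal I^+$ is the efficiency bound. Write $B_0=B_{\theta_0}$.

**THEOREM 4.4 (Information bound).** *Let $P$ satisfy Conditions 1–5, and let $\epsilon>0$. There is a bounded stationary martingale difference sequence $s_t\in\mathbb R^{d-1}$ with*

$$\|\mathrm E\,s_ts_t^\top-\sigma^{-2}B_0^\top\mathcal IB_0\|\le\epsilon$$

*and the following property. For each $z\in\mathbb R^{d-1}$ and all large $n$, there is a law $P_{n,z}$ under which (1) and Conditions 1–3 hold for $1\le t\le n$, with constant $2L$ and index $\theta_{n,z}=\langle\theta_0+n^{-1/2}B_0z\rangle$, and*

$$\log\frac{dP_{n,z}}{dP}=\frac{z^\top}{\sqrt n}\sum_{t=1}^ns_t-\frac12z^\top\mathrm E(s_ts_t^\top)z+o_p(1).\tag{10}$$

*Under $P_{n,z}$, the limit law of $\sqrt n(\hat\theta-\theta_{n,z})$ is that of Theorem 4.3.*

**Remark (Efficiency).** By the convolution theorem of Hájek (1970), an estimator that is regular along all these submodels has a limit law with covariance at least $\sigma^2\mathcal I^+$. Thus $\hat\theta$ is efficient in model (1) when $1/\Lambda\le g_t\le\Lambda$. If $P$ is i.i.d., the sample remains i.i.d. under the laws $P_{n,z}$ constructed in the proof, so $\hat\theta$ is also efficient within the i.i.d. model. The form of the bound is familiar: see Newey and Stoker (1993) for i.i.d. index models, and Komunjer and Vuong (2010) for parametric quantile models in time series. Our contribution is to attain it with an unknown link and no rate in the ergodic theorem.

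## APPENDIX: Proofs of Results

Write $\mathrm E_{t-1}=\mathrm E(\cdot\mid\mathcal F_{t-1})$. Throughout, $n$ is large. Polynomially many statements that hold w.o.p. with common constants also hold simultaneously w.o.p.

We use two probability bounds. First, suppose that $\xi_t$ is $\mathcal F_t$-measurable, $|\xi_t|\le a$, and $\sum_{t\le n}\mathrm E_{t-1}\xi_t^2\le v$, with $a$ and $v$ nonrandom. By the inequality of Freedman (1975), w.o.p.

$$\max_{T\le n}\Big|\sum_{t\le T}(\xi_t-\mathrm E_{t-1}\xi_t)\Big|\le C(\sqrt{v\ell}+a\ell).\tag{A.1}$$

Second, if $\mathcal E_t\in\mathcal F_{t-1}$ and $P(\mathcal E_t\mid\mathcal F_{t-1-q})\le p$, then w.o.p.

$$\sum_{t\le n}1_{\mathcal E_t}\le2np+C\ell .\tag{A.2}$$

Indeed, along a residue class modulo $q$ with $n'$ terms, successive conditioning gives $\mathrm E\exp(\sum1_{\mathcal E_t})\le\exp(2n'p)$. Apply Markov's inequality and add over the classes.

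We also use two deterministic counts. At most $CH^{-d}$ cubes, $Cn^{1/3}$ strips and $Cn^{5/9}$ bins can be visited. Hence

$$\#\{\text{visits }t\le n\text{ that are not active}\}\le n_0+CMH^{-d}+CM'n^{1/3}\le Cn/\ell .\tag{A.3}$$

Since $|m'|\le L$, the inequality $\lambda_n(T)\ge\lambda$ implies

$$\#\{\text{visits }t\le T:m'(U_t)^2\ge\lambda/2\}\ge n\lambda/(2L^2).\tag{A.4}$$

**Proof of Lemma 4.1.** Fix a cube and a point $x_0\in\mathcal D$ in it. Let $\iota_t$ indicate that $t$ is one of its first $M$ visits; this indicator is predictable. Let $Q^*$ be the first-order Taylor polynomial of $m(\theta_0^\top x)$ at $x_0$, and put $d_t=m(U_t)-Q^*(X_t)$. When $\iota_t=1$, we have $|d_t|\le CH^{1+\alpha}$.

Set $z_t=(1,(X_t-x_0)^\top/H)^\top$ and $\varrho=He_n$. For $v\in\mathbb R^{d+1}$ define the convex function

$$\Phi(v)=\sum_{t\le n}\iota_t\{\rho(\varepsilon_t+d_t-\varrho v^\top z_t)-\rho(\varepsilon_t+d_t)\}.$$

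For $|y|\le1/L$, at a visit,

$$\mathrm E_{t-1}\{\rho(\varepsilon_t-y)-\rho(\varepsilon_t)\}=\int_0^y\{F_t(e)-\tau\}\,de\in\Big[\frac{y^2}{2L},\frac{Ly^2}2\Big].$$

The $t$th summand of $\Phi(v)$ therefore has conditional mean at least $\iota_t\{\varrho^2(v^\top z_t)^2/(4L)-Ld_t^2\}$ when $|v|=1$.

Fix a unit vector $v=(v_1,v_2^\top)^\top$ with $v_1\in\mathbb R$. The part of the cube on which $|v_1+v_2^\top(x-x_0)/H|\le\ell^{-2}$ is empty if $|v_2|\le1/(4\sqrt d)$. Otherwise it lies in a slab and has volume at most $CH^d\ell^{-2}$. By (A.2), it receives at most $CnH^d\ell^{-2}+C\ell\le M/2$ visits w.o.p. If the cube is full, it follows that

$$\sum_t\iota_t(v^\top z_t)^2\ge M\ell^{-4}/2 .$$

By (A.1), $\Phi(v)$ differs from the sum of its conditional means by at most $C\varrho\sqrt{M\ell}$. This is at most $CM\varrho H^2\ell$, since $M\ge H^{-4}/\ell$. Thus, w.o.p., if the cube is full,

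$$\Phi(v)\ge MH^{2+2\alpha}(c\ell^8-C-C\ell^7).$$

Apply this bound to all cubes and to a $1/n$-net of unit vectors. As $\Phi$ is $CM\varrho$-Lipschitz, it is positive on the whole unit sphere. Since $\Phi(0)=0$, convexity puts all its minimizers in the unit ball. Hence $|\hat\beta-\nabla Q^*|\le e_n$, and $|\hat Q-Q^*|\le C\varrho$ on the cube. Condition 3 now gives (7).

At most $Cn/\ell$ visits fall in cubes that never become full. If $\lambda_n(n)\ge\lambda$, then by (A.4) some full cube contains a visit with $m'(U_t)^2\ge\lambda/2$. The largest fitted gradient thus has length at least $\sqrt{\lambda/2}-Ce_n$. By (7) it is within $Ce_n$ of a multiple of $\theta_0$. Normalizing and fixing the sign proves the last claim. ∎

**Proof of Theorem 4.1.** Fix $\vartheta\in\Theta_n$ and put $\Delta=r+\ell^2n^{-1/3}$. All bounds below are uniform in $T\le n$, and a union bound makes them uniform in $\vartheta$.

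*Step 1: a guarded pass.* Modify the definition of an active visit by requiring also that (7) hold for its cube and that the bound of Lemma 4.2 below hold for its strip. These requirements are $\mathcal F_{t-1}$-measurable. W.o.p. they change nothing, so it suffices to study this guarded pass, for which (A.3) holds w.o.p. Let $A_t$ be its activity indicator.

The variables $A_t$, $D_t$ and $W_t$ are predictable, and $|D_t|\le C$. The update (3) can be written

$$c_t^+=(1-\gamma_t)c_t+\gamma_tD_t,\qquad \gamma_t=\eta\kappa_t\omega_t\in[0,\Lambda/\ell].$$

Hence all centres and all $W_t$ are bounded by $C$. Each update moves a centre by at most $C/\ell$.

At an active visit let $\Delta_t=m(U_t)-\hat a_t$, so that $R_t=\varepsilon_t+\Delta_t$ and $|\Delta_t|\le C\Delta$. Condition 2 gives

$$\mathrm E_{t-1}\psi(R_t)=g_t\Delta_t+O(\Delta^2),\qquad \mathrm E_{t-1}\{\psi(R_t)-\psi(\varepsilon_t)\}^2\le C\Delta,$$

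$$\mathrm E_{t-1}\kappa_t=g_t+O(b+\Delta),\qquad \mathrm E_{t-1}\kappa_t^2\le C/b .$$

Since $\sqrt{\ell/(nb)}\le b$, (A.1) shows that, for any predictable $\xi_t$ with $|\xi_t|\le1$, w.o.p.

$$\max_{T\le n}\Big|\frac1n\sum_{t\le T}A_t\xi_t(\kappa_t-g_t)\Big|\le C(b+\Delta).\tag{A.5}$$

In particular, $n^{-1}\sum_t\kappa_t\le C$ and $\|J_T\|\le C$. Also $|\mathcal M_T|\le C\sqrt{\ell/n}$ by (A.1).

*Step 2: expansion of the score.* Apply (A.1) to the coordinates of $W_t\{\psi(R_t)-\psi(\varepsilon_t)\}$. The resulting error in $S_T$ is $O(\sqrt{\Delta\ell/n}+\ell/n)$, which is $O(\Delta^2)$ because $\Delta^3\ge\ell/n$. Next apply (A.5) to the coordinates of $W_t\Delta_t/(C\Delta)$. This yields

$$S_T=\mathcal M_T+\frac1n\sum_{t\le T}\kappa_tW_t\Delta_t+O(\Delta^2+b\Delta).\tag{A.6}$$

Let $\delta=B^\top\theta_0$. Then $|\delta|\le r$ and $\theta_0-\vartheta=B\delta+O(r^2)$. At an active visit, $\vartheta^\top\hat\beta_t=m'(U_t)+O(e_n+r^2)$. Let $u_j$ be the left endpoint of bin $j$, and let $a_j$ be the level of its strip. By Condition 3, an active visit in bin $j$ satisfies

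$$\Delta_t=D_t^\top\delta+\{m(u_j)-a_j\}+O(r^{1+\alpha}+e_nr+n^{-5/9}).$$

The first term contributes $J_T\delta$ to (A.6). The second is constant within the bin and is $O(\Delta)$. By (5), its total contribution is at most

$$C\Delta\,n^{5/9}/(n\eta)\le C\ell b\Delta .$$

For the third term use $n^{-1}\sum_t\kappa_t\le C$. Since $\ell b\le e_n$, we conclude that

$$S_T=\mathcal M_T+J_T\delta+O(r^{1+\alpha}+e_nr+\ell^3n^{-5/9}).\tag{A.7}$$

*Step 3: the update.* If $\lambda_n(T)\ge\lambda$, Lemma 4.3 below gives $\|J_T^{-1}\|\le C$. Then $z=J_T^{-1}S_T$ satisfies $|z|\le C(r+\sqrt{\ell/n})$. Because $Bz\perp\vartheta$, we have $\vartheta'=\vartheta+Bz+O(|z|^2)$. Substituting (A.7) and $\vartheta+B\delta=\theta_0+O(r^2)$ proves (a).

For (b), let $r_k$ be the error of the $k$th iterate after rounding. By Lemma 4.1, $r_0\le Ce_n$. As long as $r_k\le Ce_n$, part (a) gives

$$r_{k+1}\le Ce_n^\alpha r_k+C\sqrt{\ell/n}\le n^{-\alpha^2/(2d+8)}r_k+C\sqrt{\ell/n}.$$

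The bound $r_k\le Ce_n$ is therefore preserved, and iteration proves (b). ∎

**Proof of Theorem 4.2.** Apply Theorem 4.1 at sample sizes $n_0$ and $n$, with $K=2$ and every positive rational $\lambda$. The failure probabilities are summable in $n$. By the Borel–Cantelli lemma and Condition 4, almost surely

$$|\tilde\theta-\theta_0|=O(\ell/\sqrt n),\qquad\|J_n^{-1}\|=O(1).$$

Substitution in (8) gives (9) and the almost sure rate.

For all statements in probability, here and below, replace the final pass by its guarded version. On $\{\tilde\theta\notin\Theta_n\}$, declare every observation inactive. These changes have probability tending to zero. As $\tilde\theta$ is $\mathcal F_{n_0}$-measurable and $W_t=0$ for $t\le n_0$, the $W_t$ are bounded and predictable. Thus $\mathrm E|\mathcal M_n|^2\le C/n$, which completes (a).

Boundedness of $W_t$ gives $T^*\ge cn$, with $c$ depending on $v_0$. By Condition 4, $\liminf\lambda_n(T^*)>0$ almost surely, so Theorem 4.1(a) bounds $J_{T^*}$ and its inverse. By (A.7) and the normalization in Step 3,

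$$\sqrt n\,J_{T^*}B^\top(\check\theta-\theta_0)=\Xi_n+o_p(1),\qquad\Xi_n=\sqrt n\,\mathcal M_{T^*}+\sigma(v_0I-V_{T^*})^{1/2}\zeta .$$

Fix $u\in\mathbb R^{d-1}$ and put $x_t=n^{-1/2}1\{t\le T^*\}u^\top W_t$. This variable is predictable, since $\{t\le T^*\}=\{V_t\preceq v_0I\}$. Also $|x_t|\le C|u|n^{-1/2}$ and $\sum_tx_t^2=u^\top V_{T^*}u\le v_0|u|^2$. The products

$$Z_k=\prod_{t\le k}\exp\{ix_t\psi(\varepsilon_t)+\sigma^2x_t^2/2\}$$

are therefore uniformly bounded. At a visit, $\psi(\varepsilon_t)$ has conditional mean zero and conditional variance $\sigma^2$. Each factor thus has conditional mean $1+O(n^{-3/2})$, and $\mathrm EZ_n=1+O(n^{-1/2})$. Integrating out $\zeta$ gives

$$\mathrm E\exp(iu^\top\Xi_n)=\exp(-\sigma^2v_0|u|^2/2)\,\mathrm EZ_n,$$

which proves (b). ∎

**Proof of Theorem 4.3.** Let $\Pi=I-\theta_0\theta_0^\top$ and $c^*(u)=m'(u)\Pi\mu(u)$. By the definition of $\mu$,

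$$\mathrm E(g_tW_t^*\mid U_t)=0 .\tag{A.8}$$

At visits, $\theta_0^\top\mu(U_t)=U_t$ almost surely. Hence $\tilde X_t\perp\theta_0$ and

$$m'(U_t)\tilde X_t=m'(U_t)\Pi X_t-c^*(U_t).$$

Uniformly over active visits, $BD_t=m'(U_t)\Pi X_t+o(1)$. Lemmas 4.4 and 4.5 below, together with (A.3), therefore give

$$\frac1n\sum_{t\le n}|BW_t-W_t^*|^2\to0\tag{A.9}$$

in probability. By boundedness, the convergence also holds in mean.

The vectors $BW_t-W_t^*$ are predictable and vanish outside visits. Orthogonality of martingale differences and (A.9) imply

$$\sqrt n\,B\mathcal M_n=n^{-1/2}\sum_tW_t^*\psi(\varepsilon_t)+o_p(1).$$

By (A.9) and the ergodic theorem, $BV_nB^\top\to\Sigma$ in probability. Using also (A.5) and (A.8),

$$BJ_nB^\top\to\mathrm E\{g_tW_t^*m'(U_t)X_t^\top\Pi\}=\Omega .$$

We have $\Omega\theta_0=0$, and Lemma 4.3 shows that $\Omega$ is positive definite on $\theta_0^\perp$. Consequently, in probability,

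$$BJ_n^{-1}B^\top=(BJ_nB^\top+\tilde\theta\tilde\theta^\top)^{-1}-\tilde\theta\tilde\theta^\top\to\Omega^+ .$$

The linear expansion now follows from (9), and the covariance estimator is consistent. Normality follows from the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961). If $\omega_t^*=g_t$, then $\Omega=\Sigma=\mathcal I$. ∎

**Proof of Theorem 4.4.** Choose a smooth, compactly supported $a:\mathbb R\to\mathbb R^{d-1}$. Choose also a Lipschitz function $\tilde\psi$, bounded by 1, that equals $\psi$ outside $[-\epsilon',\epsilon']$. Put $\tilde\psi_t=\tilde\psi(\varepsilon_t)-\mathrm E_{t-1}\tilde\psi(\varepsilon_t)$. At visits,

$$\nu_t:=\mathrm E_{t-1}\{\psi(\varepsilon_t)\tilde\psi_t\}=\sigma^2+O(\epsilon'),$$

which is bounded away from zero for small $\epsilon'$.

Take the link $m_{n,z}=m-n^{-1/2}z^\top a$. Let $G_t=m'(U_t)B_0^\top X_t-a(U_t)$. Uniformly over visits,

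$$d_t:=m_{n,z}(\theta_{n,z}^\top X_t)-m(U_t)=n^{-1/2}z^\top G_t+O(n^{-(1+\alpha)/2}).$$

At visits define

$$k_t=\frac{F_t(d_t)-\tau}{\mathrm E_{t-1}\{\psi(\varepsilon_t-d_t)\tilde\psi_t\}},\qquad s_t=\frac{g_tG_t\tilde\psi_t}{\nu_t},$$

and set both to zero otherwise. At visits, $k_t=n^{-1/2}z^\top G_tg_t/\nu_t+O(n^{-(1+\alpha)/2})$. Let

$$\frac{dP_{n,z}}{dP}=\prod_{t=1}^n(1+k_t\tilde\psi_t).$$

The factors are positive and have conditional mean one. At visits, the choice of $k_t$ gives $\mathrm E_{t-1}\{\psi(\varepsilon_t-d_t)(1+k_t\tilde\psi_t)\}=0$. This is (1) with the new link and index.

The conditional law of $X_t$ given $\mathcal F_{t-1-q}$ is tilted by at most $q$ factors, each uniformly $1+o(1)$. The error density is shifted by $o(1)$ and multiplied by a function that is $1+o(1)$ in Lipschitz norm. The change in the link is $o(1)$ together with its first two derivatives. Conditions 1–3 therefore hold with $2L$.

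The sum $\sum_t(k_t\tilde\psi_t-n^{-1/2}z^\top s_t)$ is a martingale with variance $O(n^{-\alpha})$. A second-order expansion of the logarithm and the ergodic theorem give (10).

Now let $\epsilon'\to0$, and choose $a$ so that $\chi_ta(U_t)\to\chi_tm'(U_t)B_0^\top\mu(U_t)$ in $L^2$, where $\mu$ is computed with $\omega_t^*=g_t$. Then, in $L^2$,

$$s_t\to\sigma^{-2}\chi_tg_tm'(U_t)B_0^\top\tilde X_t\psi(\varepsilon_t).$$

The limit has covariance $\sigma^{-2}B_0^\top\mathcal IB_0$. Suitable fixed $\epsilon'$ and $a$ thus give the required approximation.

Finally, for any $\Lambda$, (A.8) shows that

$$\mathrm E\{\Omega^+W_t^*\psi(\varepsilon_t)s_t^\top\}=\Omega^+\mathrm E(g_tW_t^*G_t^\top)=\Omega^+\Omega B_0=B_0 .$$

By Le Cam's third lemma, the limit in Theorem 4.3 is shifted by $B_0z$ under $P_{n,z}$. Since $\sqrt n(\theta_{n,z}-\theta_0)\to B_0z$, the last claim follows. ∎

It remains to prove the four lemmas used above.

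**LEMMA 4.2.** *Assume Conditions 1–3. W.o.p., for every $\vartheta\in\Theta_n$ and every full strip, the level $\hat a$ satisfies $|\hat a-m(u)|\le C(r+\ell^2n^{-1/3})$ for all $u$ in the strip.*

**Proof.** Fix $\vartheta$, a strip, and a point $u_0$ in it. Every visit to the strip has $|m(U_t)-m(u_0)|\le w$, where $w=L(n^{-1/3}+Lr)$. Let

$$y_\pm=m(u_0)\pm(w+\ell^2n^{-1/3}).$$

By Condition 2, at these visits the conditional probability of $\{Y_t\le y_+\}$ is at least $\tau+\ell^2n^{-1/3}/L$. That of $\{Y_t\le y_-\}$ is at most $\tau-\ell^2n^{-1/3}/L$.

By (A.1), the frequencies of these events over the first $M'$ visits differ from their average conditional probabilities by at most $C\sqrt{\ell/M'}\le C\ell n^{-1/3}$, w.o.p. Hence $y_-\le\hat a\le y_+$. A union bound over strips and $\vartheta$ completes the proof. ∎

**LEMMA 4.3.** *Assume Conditions 1–3 and fix $\lambda>0$. W.o.p., the guarded pass satisfies $v^\top J_Tv\ge c$ for all $\vartheta\in\Theta_n$, all unit vectors $v\in\mathbb R^{d-1}$, and all $T\le n$ with $\lambda_n(T)\ge\lambda$.*

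**Proof.** At an active visit put $y_t=v^\top(D_t-c_t)$. Since $v^\top c_t^+=v^\top c_t+\gamma_ty_t$,

$$\gamma_ty_t\,v^\top D_t=\gamma_t(1-\gamma_t/2)y_t^2+\tfrac12\{(v^\top c_t^+)^2-(v^\top c_t)^2\}.$$

Within each bin the last term telescopes to a nonnegative number, because the centre starts at zero. Sum over $t\le T$ and divide by $n\eta$. Then apply (A.5) to the entries of $\omega_t(D_t-c_t)(D_t-c_t)^\top$. We obtain

$$v^\top J_Tv\ge\frac1{2n}\sum_{t\le T}\kappa_t\omega_ty_t^2\ge\frac1{2L\Lambda n}\sum_{t\le T}A_ty_t^2-o(1).\tag{A.10}$$

Let $c_s(u)$ be the centre of the bin containing $u$ just before observation $s$ is processed, with $c_s=0$ for $s\le1$. This function is $\mathcal F_{s-1}$-measurable, and $\sup_u|c_t(u)-c_{t-q}(u)|\le C/\ell$. Uniformly over active visits, therefore, $y_t=\bar y_t(X_t)+o(1)$, where

$$\bar y_t(x)=m'(\vartheta^\top x)(Bv)^\top x-v^\top c_{t-q}(\vartheta^\top x).$$

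The function $\bar y_t$ is $\mathcal F_{t-1-q}$-measurable. For $\epsilon>0$ consider the events

$$\mathcal E_t=\{X_t\in\mathcal D,\ |m'(\vartheta^\top X_t)|\ge\sqrt\lambda/2,\ |\bar y_t(X_t)|\le2\epsilon\}.$$

For a fixed value of $\vartheta^\top x$, these inequalities confine the orthogonal coordinate $(Bv)^\top x$ to an interval of length at most $8\epsilon/\sqrt\lambda$. Condition 1 and Fubini's theorem give

$$P(\mathcal E_t\mid\mathcal F_{t-1-q})\le8L(2L)^{d-1}\epsilon/\sqrt\lambda .$$

By (A.2), we can fix $\epsilon$ so small that, w.o.p., at most $n\lambda/(8L^2)$ of these events occur.

Every visit counted in (A.4) has $|m'(\vartheta^\top X_t)|\ge\sqrt\lambda/2$. Remove those that are inactive and those at which $\mathcal E_t$ occurs. By (A.3), at least $n\lambda/(4L^2)$ remain, and each has $|y_t|\ge\epsilon$. The right side of (A.10) is thus bounded below by a positive constant.

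Take a union bound over $\vartheta$ and a $1/n$-net of vectors $v$. Since $\|J_T\|\le C$, the bound extends to all unit $v$. ∎

**LEMMA 4.4.** *Under Conditions 1–5, the weights (6) satisfy $n^{-1}\sum_{t\le n}\chi_t(\omega_t-\omega_t^*)^2\to0$ in probability.*

**Proof.** For convex losses with values in $[0,\bar L]$, exponential weighting of $N$ predictors with learning rate $\gamma$ has regret at most $(\log N)/\gamma+n\gamma\bar L^2/8$ (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2). Here $\bar L=(\ell+\Lambda)^2$, $N\le\ell$ and $\gamma=n^{-1/2}$. For each fixed $k$, therefore,

$$\sum_{t\le n}\{\mathcal L_t(\omega_t)-\mathcal L_t(\phi_{k,t})\}\le o(n).$$

Let $\sum'$ run over visits whose cube is already full. It omits only $O(n/\ell)$ visits. For these $t$, the summand above equals

$$(\omega_t-g_t)^2-(\phi_{k,t}-g_t)^2-2(\omega_t-\phi_{k,t})(\kappa_t'-g_t).$$

By (7) and Condition 2, w.o.p. $\mathrm E_{t-1}\kappa_t'=g_t+O(1/\ell)$ for all these $t$. Together with (A.1), this shows that the last terms sum to $o_p(n)$.

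Since $\omega_t^*$ is the projection of $g_t$ onto $[1/\Lambda,\Lambda]$,

$$(\omega_t-\omega_t^*)^2\le(\omega_t-g_t)^2-(\omega_t^*-g_t)^2 .$$

It follows that

$$\frac1n{\sum}'(\omega_t-\omega_t^*)^2\le\frac Cn\sum_{t\le n}|\phi_{k,t}-\omega_t^*|+o_p(1).$$

By the ergodic theorem, the average on the right converges to the $L^1$ distance between the $k$th predictor and $\omega_t^*$. Now $\omega_t^*$ is a fixed measurable function of $(X_t,Y_{t-1},X_{t-1},\dots)$. Rational step functions of finitely many of these variables are dense in $L^1$, and clipping does not increase their distance from $\omega_t^*$. The limit can therefore be made arbitrarily small by the choice of $k$. ∎

**LEMMA 4.5.** *Under the assumptions of Theorem 4.3, the guarded final pass satisfies $n^{-1}\sum_{t\le n}A_t|Bc_t-c^*(U_t)|^2\to0$ in probability.*

**Proof.** Fix $\epsilon>0$. As $|c^*|\le L^2$, there is a uniformly continuous $\bar c$ with $|\bar c|\le L^2$ and $\mathrm E|\bar c(U_t)-c^*(U_t)|\le\epsilon$. Let $k(u)$ be the value of $\bar c$ at the left endpoint of the bin containing $u$, and put $k_t=k(\tilde\theta^\top X_t)$. By the ergodic theorem,

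$$\frac1n\sum_tA_t|k_t-c^*(U_t)|\le\epsilon+o_p(1).\tag{A.11}$$

Define $\varphi_t(u)=Bc_t(u)-k(u)$ and $x_t=\varphi_t(\tilde\theta^\top X_t)$. At an active visit let $x_t^+=Bc_t^+-k_t$. Expanding $|x_t^+|^2$ gives

$$\gamma_t|x_t|^2=\gamma_t(BD_t-k_t)^\top x_t+\tfrac12(|x_t|^2-|x_t^+|^2)+\tfrac12\gamma_t^2|D_t-c_t|^2 .$$

Sum over active visits and divide by $n\eta$. The middle terms telescope within bins and contribute at most $C\ell b$. The last terms contribute $O_p(1/\ell)$.

Replace $\kappa_t$ by $g_t$ in the two remaining sums. This is justified by (A.5), applied simultaneously to all $\vartheta\in\Theta_n$. Then use Lemma 4.4, (A.11), (A.3), and $BD_t=m'(U_t)\Pi X_t+o(1)$. We obtain

$$\frac1{L\Lambda n}\sum_tA_t|x_t|^2\le\Gamma_n+C\epsilon+o_p(1),\qquad\Gamma_n=\frac1n\sum_{n_0<t\le n}g_tW_t^{*\top}\varphi_t(\tilde\theta^\top X_t),$$

where $C$ does not depend on $\epsilon$. In view of (A.11), it suffices to prove that $\Gamma_n\to0$ in probability.

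Let $\pi_t(x)$ be the Lebesgue density of the random vector measure

$$S\mapsto\mathrm E\big(g_tW_t^*1\{X_t\in S\}\mid\mathcal F_{t-1-q}\big).$$

By Condition 1 it exists, is bounded, and vanishes outside $\mathcal D$. Choose a jointly measurable version at one time and define the others by shifts. Then $(\pi_t)$ is a bounded stationary ergodic sequence in $L^2(\mathcal D)$. Put $\pi=\mathrm E\pi_t$. The mean ergodic theorem in this Hilbert space gives

$$\delta_N:=\mathrm E\Big\|\frac1N\sum_{t=1}^N\pi_t-\pi\Big\|_{L^2(\mathcal D)}\to0\qquad(N\to\infty).$$

Fix $N$ and split $(n_0+q,n]$ into blocks $(s,s+N]$, discarding fewer than $N$ final terms. In each block replace $\varphi_t$ by $\varphi_{s+1-q}$. The latter is $\mathcal F_{t-1-q}$-measurable for every $t$ in the block, as is $\tilde\theta$. Centres move by at most $C/\ell$ per step, so these changes alter $\Gamma_n$ by $O\{(N+q)/\ell\}$.

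The differences

$$g_tW_t^{*\top}\varphi_{s+1-q}(\tilde\theta^\top X_t)-\int\pi_t(x)^\top\varphi_{s+1-q}(\tilde\theta^\top x)\,dx$$

are bounded and $\mathcal F_{t-1}$-measurable, and have mean zero given $\mathcal F_{t-1-q}$. They are thus uncorrelated at lags of $q$ or more, and their average is $O(n^{-1/2})$ in $L^2$. Replacing the block averages of $\pi_t$ by $\pi$ costs at most $C\delta_N$ in mean.

Finally, (A.8) gives $\int\pi(x)^\top\varphi(\theta_0^\top x)\,dx=0$ for every bounded Borel function $\varphi$. Let $O_n$ be a rotation with $O_n\theta_0=\tilde\theta$ and $\|O_n-I\|=|\tilde\theta-\theta_0|$. A change of variables shows that

$$\Big|\int\pi(x)^\top\varphi(\tilde\theta^\top x)\,dx\Big|\le\|\varphi\|_\infty\int|\pi(O_nx)-\pi(x)|\,dx .$$

The last integral is bounded. It tends to zero in probability because rotations act continuously on $L^1(\mathbb R^d)$. Therefore $\limsup_n\mathrm E|\Gamma_n|\le C\delta_N$, and letting $N\to\infty$ completes the proof. ∎
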